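# Training Neural Networks Always Ends at an Adaptive Projection: Convergence and Interpolation without a Stationarity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Train both layers of a two-layer ReLU network by gradient flow on the squared loss. Dou and Liang showed that if training reaches a stationary point, then the network computes the projection of the target $f_*$ onto a data-adaptive reproducing kernel Hilbert space (RKHS). Does training reach such a point, and when is the projection equal to $f_*$? First, we prove that on every finite sample, at every finite or infinite width and from every initialization, gradient flow converges. Its total length is bounded independently of the width, and its limit on the sample is one of finitely many projections of $f_*$. The proof rests on a Łojasiewicz inequality that needs no bound on the weights and has the optimal exponent. Second, we show that if the inputs are in convex position and the neurons have biases, then sufficiently wide networks with Gaussian initialization of any scale interpolate all labels, however many samples there are. Third, for an arbitrary input distribution, we show that the network tracks ridge regression with its own current kernel, whether or not the weights converge.

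## 1 Introduction

Let $(\mathbf x,\mathbf y)$ be a data pair with input distribution $\mu$ and regression function $f_*(x)=\mathbf E[\mathbf y\mid\mathbf x=x]$. Approximation theory tells us which networks are close to $f_*$. Dou and Liang (2019) asked instead about the network $f_t$ that gradient flow produces. Their main theorem says that at a stationary point, the network is the least-squares projection of $f_*$ onto the RKHS $\mathcal H_\infty$ spanned by its own trained features.

This theorem leaves two gaps. First, stationarity is assumed. The loss is not coercive, since large neurons of opposite signs can cancel. The weights might therefore escape to infinity, in which case $\mathcal H_\infty$ is undefined. Second, the theorem does not say how good the projection is: the network with all weights zero satisfies it. We address the two corresponding questions.

> Does gradient flow always reach a stationary point? How far do the weights travel, and how fast do they converge?

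> When does the learned space $\mathcal H_\infty$ contain the target?

Earlier answers to the first question are conditional or restricted to special data. The method of Łojasiewicz (1984), in its nonsmooth form (Bolte et al., 2007), gives convergence at finite width for trajectories *assumed to be bounded*; see Eberle et al. (2021) for ReLU networks. Boundedness is known for linear networks (Bah et al., 2022), and Eberle et al. (2022) record it as an open problem for ReLU networks. At infinite width, boundedness does not even give compactness. The global optimality theorems of Chizat and Bach (2018), Wojtowytsch (2020) and Petit et al. (2026) assume that the flow or its velocity potential converges. The rates of Chizat et al. (2026) for ReLU networks are local.

For the second question, convergence to zero loss is known in the lazy regime, where the kernel hardly changes (Du et al., 2018). When the kernel does change, the results we know for noiseless training require special targets (e.g., Tinaz et al., 2026) or special inputs. These include orthogonal inputs (Boursier et al., 2022; Town et al., 2026), nearly orthogonal inputs (Dana et al., 2025), and linearly independent inputs with only the inner layer trained (Chen et al., 2022). Each of these three conditions forces the sample size to be at most the dimension.

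We answer the first question for all finite samples. We answer the second for arbitrary labels, under a condition on the inputs that does not limit the sample size.

### 1.1 Problem Formulation

Let $\mu$ be a probability measure on $\mathbb R^d$ with $\mathbf E|\mathbf x|^2\le1$, and let $f_*\in L^2_\mu$. The normalization loses nothing, since multiplying the inputs and the target by a common constant only rescales time. Write $\sigma(t)=\max(t,0)$ and $\sigma_u(x)=\sigma(x^Tu)$.

Neurons are indexed by a probability space $(\Omega,\pi)$. A network is an element $z=(w,u)$ of $L^2_\pi(\Omega;\mathbb R\times\mathbb R^d)$. Its output, residual and loss are

$$
f=\int w\,\sigma_u\,d\pi,\qquad \Delta=f_*-f,\qquad L=\tfrac12\|\Delta\|_\mu^2 .
$$

Width $m$ means that $\pi$ is uniform on $\{1,\dots,m\}$. The unscaled weights of Dou and Liang are then $z(j)/\sqrt m$, and $\|z\|_\pi$ is their Euclidean norm. A general $\pi$ covers infinite width.

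Let $\partial\sigma(t)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $t<0$, $t=0$ or $t>0$. A **gradient flow** is a jointly measurable family $(z_t)_{t\ge0}$, with $\|z_t\|_\pi$ locally bounded, such that almost every neuron is locally absolutely continuous in $t$ and satisfies, for almost every $t$,

$$
\dot w_t=\langle\Delta_t,\sigma_{u_t}\rangle_\mu,\qquad
\dot u_t\in\Big\{w_t\,\mathbf E\big[\Delta_t(\mathbf x)\,\xi(\mathbf x)\,\mathbf x\big]:\ \xi\text{ measurable},\ \xi(x)\in\partial\sigma(x^Tu_t)\Big\}. \tag{1.1}
$$

This includes the dynamics of Dou and Liang, every other choice of $\sigma'(0)\in[0,1]$, and the Clarke subgradient flow. Solutions need not be unique, and our results hold for all of them. A network is **stationary** if the constant path at it solves (1.1). We study two settings.

**ERM and Interpolation.** The measure $\mu$ has masses $\mu_i>0$ at $n$ distinct points $x_1,\dots,x_n$. We call this a *finite sample*. Up to an additive constant, $L$ is the empirical risk. Gradient flows exist at every width (Proposition A.1).

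**Function Approximation.** The measure $\mu$ and the target $f_*\in L^2_\mu$ are arbitrary.

## 2 Preliminaries and Summary

### 2.1 Notations

The Euclidean norm is $|\cdot|$. The norms of $L^2_\mu$ and $L^2_\pi$ are $\|\cdot\|_\mu$ and $\|\cdot\|_\pi$. For a closed subspace $W\subset L^2_\mu$, let $P_W$ be the orthogonal projection onto $W$, and let $P_W^\perp=I-P_W$. A subscript $t$ or $\infty$ means evaluation at $z_t$ or $z_\infty$. The *imbalance* of a network is

$$
\beta=\Big(\int\max\big(|u|^2-w^2,\,0\big)\,d\pi\Big)^{1/2}.
$$

It is constant along the flow (Lemma 5.1). The initialization of Dou and Liang has $|w|=|u|$, so $\beta=0$.

### 2.2 Preliminaries

**The adaptive RKHS.** Define $\mathcal T:L^2_\mu\to L^2_\pi$ by $\mathcal Tg=\langle g,\sigma_u\rangle_\mu$. Its adjoint is $\mathcal T^\star p=\int p\,\sigma_u\,d\pi$. The range $\mathcal H$ of $\mathcal T^\star$, with the norm $\|g\|_{\mathcal H}=\min\{\|p\|_\pi:\mathcal T^\star p=g\}$, is the RKHS of

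$$
H(x,\tilde x)=\int\sigma_u(x)\,\sigma_u(\tilde x)\,d\pi .
$$

Dou and Liang also use a version weighted by $|u|^2$, which gives the same closure in $L^2_\mu$.

**Activation subspaces.** Let $\mu$ be a finite sample. The *pattern* of $u$ is $s(u)=(\operatorname{sgn}x_i^Tu)_{i\le n}\in\{-1,0,1\}^n$. For each pattern $s$ attained on $\mathbb R^d$, let $Q_s$ be the orthogonal projection onto $\{v:x_i^Tv=0\text{ whenever }s_i=0\}$. Define $B_s:\mathbb R^d\to L^2_\mu$ and its range $V_s$ by

$$
(B_sv)(x_i)=\mathbf 1_{s_i=1}\,x_i^TQ_sv,\qquad V_s=B_s(\mathbb R^d).
$$

Then $\sigma_u=B_{s(u)}u\in V_{s(u)}$.

Let $\mathcal W$ be the finite family of all sums of spaces $V_s$, including the empty sum $\{0\}$. Put

$$
N=|\mathcal W|,\qquad L_W=\tfrac12\|P_W^\perp f_*\|_\mu^2,\qquad\Lambda=\{L_W:W\in\mathcal W\}.
$$

If $W=\sum_{s\in S}V_s$, then $g\mapsto\max_{s\in S}|B_s^\star g|$ is a norm on $W$ and vanishes on $W^\perp$. There are finitely many sets $S$. Hence there is a constant $\kappa\ge1$, depending only on $\mu$, such that

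$$
\|P_Wg\|_\mu\le\kappa\max_{s\in S}|B_s^\star g|\qquad\text{for all nonempty }S\text{ and all }g\in L^2_\mu. \tag{2.1}
$$

For a given network, let $\mathcal V\in\mathcal W$ be the sum of those $V_s$ with $\pi(w\ne0,\ s(u)=s)>0$, and put $\mathcal K=\mathcal H+\mathcal V$. When no neuron lies on a kink $x_i^Tu=0$, the space $\mathcal K$ is the RKHS of the GD kernel of Dou and Liang.

We call $f_*$ **generic** if the projections $P_Wf_*$, $W\in\mathcal W$, are pairwise distinct. This excludes only a finite union of proper subspaces of $L^2_\mu$.

### 2.3 Organization and Summary

We prove three results, each at both finite and infinite width. None assumes that the flow is bounded or reaches stationarity.

| Inputs | Initialization | Conclusion | Result |
|---|---|---|---|
| any finite sample | any | convergence to an adaptive projection, with a length bound and rates | Theorem 3.1 |
| finite sample in convex position, with biases | Gaussian, any scale, large width | convergence to zero loss | Theorem 3.2 |
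| any distribution | any | tracking of adaptive ridge regression | Theorem 3.3 |

Section 4 discusses consequences, sharpness and limitations. Section 5 states the underlying estimates. The proofs are in Section 6 and the Appendix.

## 3 Main Results: Convergence of the Adaptive Representation

### 3.1 Gradient Flow Always Reaches a Projection

**Theorem 3.1 (Convergence).** *Let $\mu$ be a finite sample with $n$ points, let $f_*$ be arbitrary, and let $(z_t)$ be any gradient flow, of finite or infinite width.*

1. *The trajectory has finite length:*
$$
\int_0^\infty\|\dot z_t\|_\pi\,dt\le C_\mu\max\big(\beta,\ \|\Delta_0\|_\mu^{1/2}\big),\qquad C_\mu=40(n+1)(N+1)\kappa^2. \tag{3.1}
$$

2. *The weights converge in $L^2_\pi$ to a stationary network $z_\infty$, and*
$$
f_\infty=P_{\mathcal H_\infty}f_*=P_{\mathcal K_\infty}f_*=P_{\mathcal V_\infty}f_*\qquad\text{in }L^2_\mu. \tag{3.2}
$$
*In particular, $f_\infty$ belongs to the finite set $\{P_Wf_*:W\in\mathcal W\}$.*

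3. *As $t\to\infty$, the following rates hold, with constants that may depend on the trajectory.*

| Case | $L_t-L_\infty$ | $\Vert z_t-z_\infty\Vert_\pi$ |
|---|---|---|
| (a) always | $O(t^{-1-1/n})$ | $O(t^{-1/(2n)})$ |
| (b) $\beta=0$ | $O(t^{-2})$ | $O(t^{-1/2})$ |
| (c) $f_*$ generic | $O(e^{-ct})$, $c>0$ | $O(e^{-ct})$ |

**Remark 3.1.** Dou and Liang prove the first equality in (3.2), and a version of the second, assuming that a stationary limit exists. On a finite sample, Theorem 3.1 removes this assumption together with their balance condition. The constant $C_\mu$ depends only on the inputs. It is the same for all labels, widths and initializations.

### 3.2 The Adaptive RKHS Captures the Target

Call a finite sample **exposed** if, for each $i$, we have $x_i\ne0$ and there is a unit vector $v_i$ with

$$
x_i^Tv_i=0,\qquad x_j^Tv_i<0\quad\text{for all }j\ne i. \tag{3.3}
$$

Suppose the neurons have biases, so that $x_i=(\bar x_i,1)$ up to a common scale. Then (3.3) holds whenever every $\bar x_i$ is a vertex of the convex hull of the sample. In particular, any number of distinct points on the unit sphere form an exposed sample, with $v_i$ proportional to $(\bar x_i,-1)$. Arbitrary distinct points become exposed when the feature $|\bar x|^2$ is appended.

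**Theorem 3.2 (Interpolation).** *Let $\mu$ be an exposed finite sample, let $f_*$ be arbitrary, and let $\gamma$ be any nondegenerate centered Gaussian law on $\mathbb R^{1+d}$. There is a constant $C=C(\mu,f_*,\gamma)$ such that the following hold for every $\alpha\in(0,1]$ and $\delta\in(0,1)$.*

1. *(Infinite width.) If $z_0/\alpha$ has law $\gamma$, then every gradient flow from $z_0$ converges, and $f_\infty=f_*$ on the sample.*

2. *(Finite width.) If $z_0(1)/\alpha,\dots,z_0(m)/\alpha$ are independent with law $\gamma$ and*
$$
m\ge C\alpha^{-C}\log(2/\delta),
$$
*then the same conclusion holds with probability at least $1-\delta$.*

**Remark 3.2.** Thus the residual in the decomposition of Dou and Liang vanishes, and $f_*\in\mathcal H_\infty$. By Theorem 3.1, the loss decays exponentially for Lebesgue-almost every label vector. The theorem covers training far from the lazy regime: $\|z_0\|_\pi$ is of order $\alpha$, whereas every interpolant has $\|z\|_\pi^2\ge2\|f_*\|_\mu$. It even allows $\alpha=m^{-c}$ for a small $c>0$, which is below the mean-field scale.

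### 3.3 Arbitrary Input Distributions

Theorem 3.1 should not be expected for general $\mu$. For uniform inputs on an interval, a step target and a network with an output bias, Gallon et al. (2022) exhibit flows whose weights diverge. The projection theorem nevertheless has a form that holds along every trajectory.

**Theorem 3.3 (Approximation).** *Let $\mu$ and $f_*\in L^2_\mu$ be arbitrary, and let $(z_t)$ be any gradient flow. Let*

$$
g_t=\operatorname*{arg\,min}_{g\in\mathcal H_t}\Big\{\|f_*-g\|_\mu^2+\frac{\|g\|_{\mathcal H_t}^2}{1+t}\Big\}
$$

*be ridge regression with the current kernel. Then*

$$
\int_0^\infty\|f_t-g_t\|_\mu^2\,\frac{dt}{1+t}\le\frac{L_0+\|w_0\|_\pi^2}{4}. \tag{3.4}
$$

**Remark 3.3.** Apply (3.4) to the constant flow at a stationary network. Then $g_t\to P_{\overline{\mathcal H}}f_*$, and $\int_0^\infty dt/(1+t)=\infty$ forces $f=P_{\overline{\mathcal H}}f_*$. This recovers the projection theorem of Dou and Liang for every $\mu$. For a fixed kernel, the correspondence between time $t$ and ridge parameter $1/t$ is well known; see Ali et al. (2019).

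## 4 Implications of the Convergence Theory

**Example: Sharpness of the Exponents.** The rates in case (b) are attained. Take $n=d=m=1$, $x_1=1$ and $f_*=0$. Then $w_t=u_t=(1+2t)^{-1/2}$ is a gradient flow, and $L_t=\frac12(1+2t)^{-2}$. The rates in case (a) come from a gradient inequality with exponent $1-\frac1{2n+2}$. Proposition 5.2 shows that this exponent is optimal for every $n$.

**Connections to Implicit Regularization.** On a finite sample, (3.1) gives

$$
\sup_{t\ge0}\int|w_t|\,|u_t|\,d\pi\le\tfrac12\Big(\|z_0\|_\pi+C_\mu\max\big(\beta,\|\Delta_0\|_\mu^{1/2}\big)\Big)^2 .
$$

The integral bounds the Lipschitz constant of $f_t$. So, without weight decay, this constant stays bounded as the width grows and as the initialization shrinks. Convergence of the weights also implies that $f_t$ and $H_t$ converge locally uniformly, including at points outside the sample.

**Connections to Mean-field Theory.** Theorem 3.1 implies that the law of the neurons converges in the 2-Wasserstein distance. This is the hypothesis made by Chizat and Bach (2018) and Petit et al. (2026). Their theorems do not apply here, however, because their regularity assumptions fail for ReLU on a finite sample. Indeed, Boursier and Flammarion (2025) give a three-point sample on which small initializations with $|w|\ge|u|$ converge to positive loss at every width. Theorem 3.2 therefore needs its own argument, which uses neurons with $|w|$ much smaller than $|u|$.

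**Limitations.** The constants $C_\mu$ and $C$ can be very large. We do not obtain a width polynomial in $n$, and on nearly orthogonal data the width required by Dana et al. (2025) is far smaller. We do not know whether (3.3) can be weakened to the absence of parallel inputs. Boundedness for continuous input distributions with Lipschitz targets, as asked by Eberle et al. (2022), is not settled here. Nor do we treat positive step sizes.

## 5 Evolution of the Weights and a Gradient Inequality

### 5.1 Evolution of the Neurons

The first lemma holds for every $\mu$. The energy identity and the conservation law are standard (e.g., Maennel et al., 2018; Dou and Liang, 2019).

**Lemma 5.1 (Evolution).** *Along any gradient flow, $z_t$ and $\Delta_t$ are locally Lipschitz in $t$, and for almost every $t$,*

$$
\dot L_t=-\|\dot z_t\|_\pi^2,\qquad\|\dot\Delta_t\|_\mu\le\|z_t\|_\pi\|\dot z_t\|_\pi. \tag{5.1}
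$$

*For almost every neuron, $|\dot z_t|\le\|\Delta_t\|_\mu|z_t|$ and $|u_t|^2-w_t^2$ is constant. If the neuron starts at a nonzero point, then $q_t=w_t\langle\Delta_t,\sigma_{u_t}\rangle_\mu/|z_t|^2$ is locally absolutely continuous, and*

$$
\frac d{dt}\log|z_t|^2=4q_t,\qquad\dot q_t\ge-\|\dot\Delta_t\|_\mu. \tag{5.2}
$$

### 5.2 Approximate Projections

For the rest of this section, $\mu$ is a finite sample. Define the *slope* $G\ge0$ of a network by

$$
G^2=\int\Big(\langle\Delta,\sigma_u\rangle_\mu^2+w^2\,|B_{s(u)}^\star\Delta|^2\Big)\,d\pi .
$$

Since $Q_sx_i=0$ whenever $s_i=0$, every choice of $\xi$ in (1.1) gives $Q_{s(u)}\dot u=wB_{s(u)}^\star\Delta$. Hence

$$
\|\dot z_t\|_\pi\ge G_t\quad\text{for almost every }t, \tag{5.3}
$$

and stationary networks have $G=0$.

If $G=0$, then $\Delta$ is orthogonal to both $\mathcal H$ and $\mathcal V$. Since $f\in\mathcal H\cap\mathcal V$, we obtain

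$$
G=0\quad\Longrightarrow\quad f=P_{\mathcal H}f_*=P_{\mathcal K}f_*=P_{\mathcal V}f_*\quad\text{and}\quad L\in\Lambda. \tag{5.4}
$$

This is the argument of Dou and Liang, organized by activation pattern. Wang et al. (2022) give a related description of the stationary points of the regularized problem.

We need a quantitative version of (5.4) that does not involve $\|z\|_\pi$. For $\tau>0$, let

$$
W(\tau)=\sum_{s:\ |B_s^\star\Delta|\le\tau}V_s\in\mathcal W .
$$

These spaces increase with $\tau$. A neuron whose pattern occurs in this sum contributes an element of $W(\tau)$, however large the neuron is. The remaining neurons are controlled by $G$.

**Lemma 5.2 (Approximate projection).** *Suppose $0<\tau\le\tau'$ and $W(\tau)=W(\tau')=W$. Put*

$$
p=\kappa\tau,\qquad a=G/\tau',\qquad b=a(a+\beta).
$$

*Then $\|f-P_Wf_*\|_\mu\le p+b$, and*

$$
-\tfrac12b^2-pb-aG\ \le\ L-L_W\ \le\ \tfrac12p^2+pb+aG. \tag{5.5}
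$$

### 5.3 A Łojasiewicz Inequality without Compactness

**Proposition 5.1 (Gradient inequality).** *Consider a network of any width with $\beta\le1$. Suppose $L$ lies in an open interval $(\ell_-,\ell_+)$ that has length $\Gamma\le1$ and is disjoint from $\Lambda$. Let $D=\min(L-\ell_-,\ \ell_+-L)$. Then*

$$
G\ge\frac{\Gamma}{10\kappa^2}\Big(\frac D\Gamma\Big)^{1-\frac1{2n+2}}. \tag{5.6}
$$

**Proposition 5.2 (Optimal exponent).** *Let $\mu$ be uniform on the standard basis of $\mathbb R^n$, and let $f_*=0$, so that $\Lambda=\{0\}$. There are networks of width $n$, with $\beta\le1$ and no neuron on a kink, along which $0<L\to0$ and $G=O\big(L^{1-\frac1{2n+2}}\big)$.*

Our approach was suggested by a theorem of Güntürk and Thao (2019): in finite dimension, iterated projections onto finitely many subspaces have finite total length, whatever their order. Inequality (2.1) is the regularity property used in that literature. We do not use their theorem in the proofs.

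## 6 Main Proofs

**Proof of Lemma 5.2.** Write $P=P_W$. Since $W=W(\tau)$, inequality (2.1) gives $\|P\Delta\|_\mu\le p$.

Let $A$ be the set of neurons with $|B_{s(u)}^\star\Delta|>\tau'$, and let $r=\int_Aw\,\sigma_u\,d\pi$. Since $W=W(\tau')$, we have $f-r\in W$. The definitions of $G$ and $\beta$ give

$$
\int_Aw^2\,d\pi\le a^2,\qquad\int_A|u|^2\,d\pi\le a^2+\beta^2 .
$$

By Cauchy–Schwarz and $\|\sigma_u\|_\mu\le|u|$,

$$
\|r\|_\mu\le b,\qquad|\langle\Delta,r\rangle_\mu|=\Big|\int_Aw\,\langle\Delta,\sigma_u\rangle_\mu\,d\pi\Big|\le aG .
$$

The first claim follows from $f-Pf_*=-P\Delta+P^\perp r$. For the second, expand the square of $P^\perp f_*=P^\perp\Delta+P^\perp r$ to get

$$
L-L_W=\tfrac12\|P\Delta\|_\mu^2-\tfrac12\|P^\perp r\|_\mu^2+\langle P\Delta,r\rangle_\mu-\langle\Delta,r\rangle_\mu .
$$

Bounding the four terms gives (5.5). ∎

**Proof of Proposition 5.1.** Since $L\notin\Lambda$, (5.4) gives $G>0$. Put $K=10\kappa^2$ and $\epsilon=(KG/\Gamma)^{1/(2n+1)}$. Inequality (5.6) is equivalent to

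$$
D\le\Gamma\epsilon^{2n+2}=KG\epsilon. \tag{6.1}
$$

This is clear if $\epsilon\ge1$, so assume $\epsilon<1$. The thresholds $\tau_k=\sqrt{G\epsilon}\,\epsilon^{-k}$, $k\in\mathbb Z$, increase with $k$ and satisfy

$$
G/\tau_{k+1}=\tau_{-k},\qquad\tau_k\tau_{-k}=\tau_0^2=G\epsilon,\qquad\tau_n^2=\epsilon^2\Gamma/K .
$$

Call $k$ *stable* if $W(\tau_k)=W(\tau_{k+1})$. Because $\dim L^2_\mu=n$, any $n+1$ consecutive integers include a stable one.

Let $k$ be stable with $|k|\le n$, and put $W=W(\tau_k)$. Apply Lemma 5.2 with $\tau=\tau_k$ and $\tau'=\tau_{k+1}$. Here $p=\kappa\tau_k$, $a=\tau_{-k}\le\tau_n\le\epsilon$ and $b\le2\tau_{-k}$. Thus $pb+aG\le(2\kappa+1)\tau_0^2\le3\kappa^2\tau_0^2$, and (5.5) yields

$$
-\tfrac K2\max(\tau_0,\tau_{-k})^2\ \le\ L-L_W\ \le\ \tfrac K2\max(\tau_0,\tau_k)^2. \tag{6.2}
$$

In particular, $|L-L_W|\le\frac K2\tau_n^2<\Gamma/2$.

If $D=L-\ell_-$, choose a stable $k\in\{-n,\dots,0\}$. Then $L_W<L+\Gamma/2\le\ell_+$. The interval $(\ell_-,\ell_+)$ avoids $\Lambda$, so $L_W\le\ell_-$. The upper bound in (6.2) now gives $D\le L-L_W\le\frac K2G\epsilon$.

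If $D=\ell_+-L$, choose a stable $k\in\{0,\dots,n\}$. Then $L_W>L-\Gamma/2\ge\ell_-$, so $L_W\ge\ell_+$. The lower bound in (6.2) gives $D\le L_W-L\le\frac K2G\epsilon$. This proves (6.1) in both cases. ∎

**Proof of Theorem 3.1.** Let $\rho=\max(\beta,\|\Delta_0\|_\mu^{1/2})$. If $\rho=0$, the flow is constant by (5.1). Otherwise $\rho^{-1}z_{t/\rho^2}$ is a gradient flow for the target $f_*/\rho^2$, and its length is that of $z$ divided by $\rho$. This rescaling preserves $N$, $\kappa$ and genericity. So we may assume $\rho=1$. Then $\beta\le1$ and $L_t\le\frac12$ for all $t$.

*Step 1: length.* Removing $\Lambda$ from $(0,1)$ leaves at most $N+1$ open intervals. Fix one of them, $I$, and write $\psi(L)$ for the right side of (5.6). By (5.1), (5.3) and (5.6), we have $\|\dot z_t\|_\pi\le-\dot L_t/\psi(L_t)$ for almost every $t$ with $L_t\in I$. Since $L_t$ is nonincreasing,

$$
\int_{\{t:\,L_t\in I\}}\|\dot z_t\|_\pi\,dt\le\int_I\frac{d\ell}{\psi(\ell)}=20\kappa^2\int_0^{1/2}v^{\frac1{2n+2}-1}\,dv\le40(n+1)\kappa^2 .
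$$

At the remaining times, $L_t$ lies in the finite set $\Lambda\cup\{0\}$. At almost all such times $\dot L_t=0$, and hence $\dot z_t=0$. Summing over $I$ proves (3.1).

*Step 2: the limit.* Finite length gives $z_t\to z_\infty$ in $L^2_\pi$, and hence $\Delta_t\to\Delta_\infty$. Choose times $t_k\to\infty$ at which (1.1) holds for almost every neuron and $\|\dot z_{t_k}\|_\pi\to0$. Along a subsequence, $z_{t_k}\to z_\infty$ and $\dot z_{t_k}\to0$ almost everywhere on $\Omega$. The right side of (1.1) has a closed graph as a function of $(w,u,\Delta)$, so $z_\infty$ is stationary. Now (5.4) gives (3.2) and $L_\infty\in\Lambda$.

*Step 3: rates.* Put $E_t=L_t-L_\infty$. If $E_t$ vanishes at a finite time, the flow is constant from then on. Otherwise, for all large $t$ we have $\operatorname{dist}(L_t,\Lambda)=E_t>0$, and so $G_t>0$. We claim that, for some $c>0$ and all large $t$,

$$
G_t\ge cE_t^\theta, \tag{6.3}
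$$

with $\theta=1-\frac1{2n+2}$, $\frac34$ and $\frac12$ in cases (a), (b) and (c) respectively. Given (6.3), equations (5.1) and (5.3) imply

$$
\dot E_t\le-c^2E_t^{2\theta},\qquad\int_t^\infty\|\dot z_{t'}\|_\pi\,dt'\le\frac{E_t^{1-\theta}}{c(1-\theta)} .
$$

Integrating the first inequality and substituting into the second gives all the stated rates. It remains to prove (6.3).

(a) Apply Proposition 5.1 on $(L_\infty,L_\infty+\Gamma)$, with $\Gamma$ small and fixed.

(b) Apply Lemma 5.2 with $\tau=\tau'=G_t^{2/3}$. As $\beta=0$, we have $p=\kappa\tau$, $b=\tau$ and $aG_t=\tau^2$. Hence $E_t=\operatorname{dist}(L_t,\Lambda)\le3\kappa^2G_t^{4/3}$.

(c) Let $W=\mathcal V_\infty$. If $V_s\subset W$, then $B_s^\star\Delta_\infty=0$. Conversely, if $B_s^\star\Delta_\infty=0$, then $P_{W+V_s}f_*=f_\infty=P_Wf_*$, and genericity forces $V_s\subset W$. Since $\Delta_t\to\Delta_\infty$, there is therefore a $\tau_*>0$ with $W_t(\tau_*)=W$ for all large $t$.

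Let $\zeta>0$ be a lower bound on the distances between the projections of $f_*$ onto distinct members of $\mathcal W$. Fix $M\ge\max(1,8/\zeta)$. Lemma 5.2 with $\tau=\tau'=MG_t$ gives

$$
\|f_t-P_{W_t(MG_t)}f_*\|_\mu\le\kappa MG_t+\zeta/4 .
$$

Take $t$ so large that also $\|f_t-P_Wf_*\|_\mu\le\zeta/4$. Suppose first that $MG_t\le\min(\tau_*,\zeta/(4\kappa))$. Then the two projections are within $3\zeta/4$ of each other, so $W_t(MG_t)=W$. We can therefore apply Lemma 5.2 again, with $\tau=MG_t$ and $\tau'=\tau_*$. Now $p$, $a$ and $b$ are all $O(G_t)$, and (5.5) gives $E_t=O(G_t^2)$. At the other large times, $G_t$ exceeds a fixed positive constant, and (6.3) holds because $E_t\le\frac12$. ∎

**Proof of Theorem 3.2.** As in Chizat and Bach (2018), we show that a persistent residual makes some neurons grow too large. The difficulty is to show that suitable neurons are still available late in training. We find them among the neurons that are barely active on a single sample point. The constants $R,\lambda,\eta,\varrho,J_*,c_0,C'$ below depend only on $(\mu,f_*,\gamma)$.

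*Step 1: constants.* Let $\nu$ be the law of $z_0/\alpha$ under $\pi$, and assume

$$
\int|z|^2\,d\nu\le2\int|z|^2\,d\gamma. \tag{6.4}
$$

Then $\|z_0\|_\pi$, $\beta$ and $\|\Delta_0\|_\mu$ are bounded uniformly in $\alpha\le1$. By (3.1) and (5.1), there is an $R\ge1$ with

$$
\sup_t\|z_t\|_\pi\le R,\qquad\sup_t\|\Delta_t\|_\mu\le R,\qquad\int_0^\infty\|\dot\Delta_t\|_\mu\,dt\le R. \tag{6.5}
$$

Put $c_i(t)=\mu_i|x_i|\Delta_t(x_i)$. Since $\mu_i|x_i|^2\le1$, we have $|c_i|\le R$ and $|\dot c_i|\le\|\dot\Delta\|_\mu$.

If $\Delta_\infty\ne0$, then $L_t\ge L_\infty\ge\min(\Lambda\setminus\{0\})$ for all $t$. By equivalence of norms on $L^2_\mu$, there is thus a $\lambda>0$ such that

$$
\Delta_\infty\ne0\quad\Longrightarrow\quad\max_i|c_i(t)|\ge2\lambda\quad\text{for all }t\ge0. \tag{6.6}
$$

Choose $\eta\in(0,\frac12]$ such that, for every $i$, the condition $|u-v_i|\le2\eta$ implies $x_j^Tu<0$ for all $j\ne i$. Put $\varrho=\lambda\eta^2/48$ and $J_*=\lfloor R/\varrho\rfloor+1$.

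*Step 2: a condition on the initialization.* For a given $i$, write $u=u^\perp+h\,x_i/|x_i|$ with $u^\perp\perp x_i$, and define

$$
\mathcal B_i(\epsilon)=\big\{(w,u):\ |u^\perp-v_i|\le\eta,\quad h+w\in[\epsilon,2\epsilon],\quad h-w\in[\epsilon,2\epsilon]\big\}.
$$

The density of $\gamma$ is bounded below on compact sets. So there is a $c_0\in(0,1]$ with $\gamma(\mathcal B_i(\epsilon))\ge2c_0\epsilon^2$ for all $i$ and all $\epsilon\le1$. Define deterministic sequences by $T_0=0$ and

$$
\epsilon_k=\frac\eta4e^{-RT_k},\qquad
T_k'=T_k+\frac{2RT_k+\log4}{\lambda},\qquad
T_{k+1}=T_k'+\frac1{4\varrho}\log\frac{4R^2}{c_0\epsilon_k^2\alpha^2}.
$$

This recursion is affine in $T_k$ and $\log(1/\alpha)$. Hence $\epsilon_k\ge\alpha^{C'}/C'$ for all $k\le J_*$ and some constant $C'$. Assume, in addition to (6.4), that

$$
\nu(\mathcal B_i(\epsilon_k))\ge c_0\epsilon_k^2\qquad\text{for all }i\le n\text{ and }0\le k<J_*. \tag{6.7}
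$$

Both conditions hold if $\nu=\gamma$. For $m$ independent draws, Chernoff bounds show that (6.4) fails with probability at most $e^{-c(\gamma)m}$, where $c(\gamma)>0$. They also show that each inequality in (6.7) fails with probability at most $\exp(-mc_0\epsilon_k^2/4)$. For $C$ large enough and $m\ge C\alpha^{-C}\log(2/\delta)$, the total failure probability is at most $\delta$.

It remains to prove that (6.4) and (6.7) force $\Delta_\infty=0$. Suppose that $\Delta_\infty\ne0$. By (6.5), there are times

$$
0=t_0<t_1<\dots<t_J=\infty,\qquad J\le J_*,\qquad\int_{t_k}^{t_{k+1}}\|\dot\Delta_t\|_\mu\,dt\le\varrho .
$$

We prove by induction that $t_k\le T_k$ for all $k\le J$, which is absurd for $k=J$. The case $k=0$ is clear. Suppose that $k<J$ and $t_k\le T_k$, but $t_{k+1}>T_{k+1}$. By (6.6) and $\varrho\le\lambda$, there are an index $i$ and a sign $\varsigma\in\{\pm1\}$ with $\varsigma c_i\ge\lambda$ throughout $[t_k,t_{k+1})$.

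*Step 3: the neurons from $\mathcal B_i(\epsilon_k)$ start to grow.* Follow a neuron with $z_0/\alpha\in\mathcal B_i(\epsilon_k)$. In this step, $(w,u)$ denotes $z/\alpha$. By homogeneity it satisfies (1.1) with the same residual.

While $u$ stays in the open cone where $x_i^Tu>0$ and $x_j^Tu<0$ for $j\ne i$, the equations are

$$
\dot u^\perp=0,\qquad\dot w=c_ih,\qquad\dot h=c_iw .
$$

Their unique solution has

$$
h_t\pm w_t=(h_0\pm w_0)\exp\Big(\pm\int_0^tc_i\Big). \tag{6.8}
$$

Both quantities remain positive, so $h$ cannot reach $0$ in finite time. If both are at most $\eta$, then $|u-v_i|\le2\eta$, so $u$ is still inside the cone. Thus (6.8) is valid at least until one of them reaches $\eta$.

On $[0,t_k]$, both quantities lie in $[\frac\eta4e^{-2RT_k},\frac\eta2]$, by the choice of $\epsilon_k$. After $t_k$, the quantity $h-\varsigma w$ decreases, while $h+\varsigma w$ grows at exponential rate at least $\lambda$. So $h+\varsigma w$ reaches $\eta$ at some time $t^*\in[t_k,T_k']$. At that time,

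$$
\frac\eta2\le h\le\eta,\qquad\frac\eta4\le\varsigma w\le\eta,\qquad\frac14\le w^2+|u|^2\le3 .
$$

The rate $q$ of Lemma 5.1 is invariant under scaling of the neuron, and therefore

$$
q_{t^*}=\frac{c_iwh}{w^2+|u|^2}\ge\frac{\lambda\eta^2}{24}=2\varrho .
$$

*Step 4: the growth persists.* By (5.2), we have $q_t\ge\varrho$ on $[t^*,t_{k+1})$, whichever patterns the neuron visits. So for any $t\in(T_{k+1},t_{k+1})$,

$$
|z_t|^2\ge\frac{\alpha^2}4e^{4\varrho(t-T_k')}>\frac{R^2}{c_0\epsilon_k^2}.
$$

By (6.7), this holds on a set of neurons of measure at least $c_0\epsilon_k^2$. Hence $\|z_t\|_\pi>R$, contrary to (6.5). This completes the induction and the proof. ∎

**Proof of Theorem 3.3.** Put $\lambda_t=1/(1+t)$ and $S_t=\mathcal T_t^\star(\mathcal T_t\mathcal T_t^\star+\lambda_t)^{-1}$. Then $g_t=S_t\mathcal T_tf_*$. By the spectral theorem,

$$
\|S_t\|^2\le\sup_{v\ge0}\frac v{(v+\lambda_t)^2}=\frac1{4\lambda_t}.
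$$

Since $f_t=\mathcal T_t^\star w_t$ and $\dot w_t=\mathcal T_t\Delta_t$, for almost every $t$ we have

$$
g_t-f_t=S_t\big(\mathcal T_tf_*-\mathcal T_t\mathcal T_t^\star w_t-\lambda_tw_t\big)=S_t(\dot w_t-\lambda_tw_t).
$$

Using $\dot\lambda_t=-\lambda_t^2$, we obtain

$$
4\lambda_t\|g_t-f_t\|_\mu^2\le\|\dot w_t-\lambda_tw_t\|_\pi^2=\|\dot w_t\|_\pi^2-\frac d{dt}\big(\lambda_t\|w_t\|_\pi^2\big).
$$

Integrate, and use the bound $\int_0^\infty\|\dot w_t\|_\pi^2\,dt\le L_0$ from (5.1). ∎

## A Appendix: Supporting Results

**Proof of Lemma 5.1.** Equation (1.1) gives $|\dot w|\le\|\Delta\|_\mu|u|$ and $|\dot u|\le\|\Delta\|_\mu|w|$. The norm $\|\Delta_t\|_\mu\le\|f_*\|_\mu+\|z_t\|_\pi^2$ is locally bounded. By Grönwall's inequality, $|z_t|+|\dot z_t|\le C_T|z_0|$ on each interval $[0,T]$, and a nonzero neuron never vanishes. This gives the Lipschitz claims and justifies differentiation under $\int d\pi$.

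Fix a neuron and an input $x$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Therefore, for almost every $t$,

$$
\partial_t\sigma(x^Tu_t)=\xi\,x^T\dot u_t\qquad\text{for every }\xi\in\partial\sigma(x^Tu_t).
$$

By Fubini's theorem and (1.1), for almost every $t$,

$$
\langle\Delta,\partial_t(w\sigma_u)\rangle_\mu=|\dot z|^2,\qquad\|\partial_t(w\sigma_u)\|_\mu\le|\dot w||u|+|w||\dot u|\le|z||\dot z| .
$$

Integrating over the neurons gives (5.1).

Put $\Psi=w\langle\Delta,\sigma_u\rangle_\mu$. Since $\xi(x)\,x^Tu=\sigma_u(x)$, we have $w\dot w=u^T\dot u=\Psi$. So $|u|^2-w^2$ is constant and $z^T\dot z=2\Psi$, which gives the first part of (5.2). Finally, $\dot\Psi=|\dot z|^2+w\langle\dot\Delta,\sigma_u\rangle_\mu$, and hence

$$
\dot q=\frac{|z|^2|\dot z|^2-(z^T\dot z)^2}{|z|^4}+\frac{w\langle\dot\Delta,\sigma_u\rangle_\mu}{|z|^2}\ge-\|\dot\Delta\|_\mu .
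$$

∎

**Proof of Proposition 5.2.** Identify functions on the sample with vectors in $\mathbb R^n$, and let $\epsilon\downarrow0$. Let $u_j$ have coordinate $j$ equal to $\epsilon$, coordinate $j-1$ equal to $1$ if $j\ge2$, and all other coordinates equal to $-\epsilon$. No neuron is on a kink, and $\beta^2\le(n-1)/n+n\epsilon^2\le1$ for small $\epsilon$. The features are

$$
\sigma_{u_1}=\epsilon e_1,\qquad\sigma_{u_j}=e_{j-1}+\epsilon e_j\quad(j\ge2).
$$

The orthogonal complement of the last $n-1$ features is the line spanned by $\big((-\epsilon)^{n-j}\big)_{j\le n}$. Put $w_1=\epsilon$. Choose $w_2,\dots,w_n$ so that $F=\sum_jw_j\sigma_{u_j}=nf$ is the orthogonal projection of $\epsilon^2e_1$ onto this line. Then $|F_j|\asymp\epsilon^{2n+1-j}$, so $L\asymp\epsilon^{2n+2}$.

The relation $w_{j+1}=F_j-\epsilon w_j$ gives $w_j=O(\epsilon^j)$ by induction. Neuron $j$ is active only at $e_j$ and, if $j\ge2$, at $e_{j-1}$. Hence $|w_j|\,|B_{s(u_j)}^\star\Delta|=O(\epsilon^{2n+1})$. Also $\langle\Delta,\sigma_{u_1}\rangle_\mu=O(\epsilon^{2n+1})$, and $\langle\Delta,\sigma_{u_j}\rangle_\mu=0$ for $j\ge2$. Thus $G=O(\epsilon^{2n+1})$, as required. ∎

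**Proposition A.1 (Existence).** *Let $\mu$ be a finite sample. A gradient flow exists from every network of finite width. For every law $\nu$ on $\mathbb R^{1+d}$ with finite second moment, there is a gradient flow whose initial neurons have law $\nu$.*

**Proof.** We use two standard facts about differential inclusions whose right side is upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984, Sections 1.4 and 2.1). First, local solutions exist in finite dimension. Second, a locally uniform limit of locally equi-Lipschitz solutions is a solution, also when the right side depends on a parameter path that converges locally uniformly. The right side of (1.1) has these properties jointly in $(w,u,\Delta)$.

At finite width, the first fact gives a local solution. It extends to all times because $|\dot z_t|\le\|\Delta_0\|_\mu|z_t|$.

For general $\nu$, take finite-width flows whose initial empirical laws converge to $\nu$ in the 2-Wasserstein distance. Let $\pi_m$ be the empirical laws of their neuron paths on $\Omega=C([0,\infty);\mathbb R^{1+d})$, and let $\Delta^m$ be their residuals. With $R=\sup_m\|\Delta_0^m\|_\mu<\infty$, every path satisfies

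$$
|z_t|\le e^{Rt}|z_0|,\qquad|\dot z_t|\le Re^{Rt}|z_0| .
$$

So the $\pi_m$ are tight, and the $\Delta^m$ are locally equi-Lipschitz. Along a subsequence, $\pi_m\to\pi$ weakly and $\Delta^m\to\Delta$ locally uniformly.

The variables $|z_t|^2$ are uniformly integrable under the $\pi_m$, so $\Delta_t=f_*-\int w_t\,\sigma_{u_t}\,d\pi$. Each path in the support of $\pi$ is a locally uniform limit of paths in the supports of the $\pi_m$. By the second fact, it solves (1.1). The coordinate process on $(\Omega,\pi)$ is the required flow. ∎
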